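\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\mb}{\mathbf}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\bSi}{\boldsymbol{\Sigma}}
\newcommand{\bXi}{\boldsymbol{\Xi}}
\newcommand{\bGa}{\boldsymbol{\Gamma}}
\newcommand{\bLa}{\boldsymbol{\Lambda}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{One-Bit Covariance Reconstruction from Correlated Samples: Performance Limit and Recovery with Known Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One-bit converters usually run at high sampling rates, so their successive inputs are correlated. Threshold designs for covariance reconstruction, however, have been compared mainly for independent samples. We consider $N$ samples of a real Gaussian vector signal whose channels share a known temporal correlation matrix $\mb K$. The covariance matrix across channels is unknown, with eigenvalues in a known positive interval. From the low-rank approximation errors of $\mb K$ we define an effective number of samples $N_*$, and prove that for all thresholds chosen without feedback, the minimax error of every entry is at least of order $N_*^{-1/2}$. For the variances, uniformly distributed thresholds with known values attain this limit for every $\mb K$, up to the crest factor of the signal. They also attain it for the covariances when the crest factor is bounded and the approximation errors decay regularly. For a stationary signal on a fixed window with spectrum of order $(1+|\omega|)^{-2\nu-1}$, the minimax rate of every entry is $N^{-1/(2+2\nu)}$, for all $\nu>0$. In this setting, constant thresholds, staircases with a fixed number of steps, and fixed Gaussian dither known only through its statistics are all slower by a power of $N$.
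\end{abstract}

\section{Introduction}

A one-bit analog-to-digital converter (ADC) is a single comparator. It is cheap, draws little power and can be clocked very fast, which makes it attractive for large arrays and wideband receivers. Direction finding, beamforming and detection need the covariance matrix of the analog input, so that matrix has to be reconstructed from the bits.

With a zero threshold, the arcsine law~\cite{VanVleck} recovers the correlation coefficients but not the variances. Liu and Lin~\cite{Liu} recovered both with a constant non-zero threshold, and Eamaz \emph{et al.}~\cite{Eamaz} did so with Gaussian random thresholds. Xiao \emph{et al.}~\cite{Xiao} showed that no single threshold suits all entries. They proposed a staircase threshold, argued that the receiver should use its exact values rather than its statistics, and left the optimization of the threshold open. Non-asymptotic guarantees for dithered and fixed-threshold estimators are given in~\cite{DMR,ChenNg,ChengChen}.

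These analyses rest on independent snapshots, for which the competing schemes converge as $N^{-1/2}$ at a fixed covariance matrix. However, $N$ is large in a one-bit system because the sampling rate is high, as noted in~\cite{Xiao}, and fast sampling makes neighboring samples nearly equal. The likelihood is then a Gaussian orthant probability whose dimension grows with $N$. Lower bounds on its Fisher information are available~\cite{Stein1,Stein2}, but they cannot show that a design is optimal.

In this paper, we determine how many independent snapshots a correlated one-bit record is worth. We assume a real Gaussian signal whose channels share a known temporal correlation, a covariance matrix with bounded eigenvalues and bounded inverse, and thresholds chosen without feedback. For power-law spectra, the two ideas in~\cite{Xiao}, varying the threshold and using its exact values, turn out to change the exponent of the convergence rate.

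The closest results come from high-frequency statistics. Under regular additive noise, the optimal rate is $N^{-1/4}$ for the volatility of a diffusion~\cite{GJ} and $N^{-1/(4H+2)}$ for a Hurst index $H$~\cite{GH}. Round-off errors are treated in~\cite{Rosenbaum}. Bibinger, Jirak and Rei{\ss}~\cite{BJR} found the faster optimal rate $N^{-1/3}$ for a semimartingale under one-sided noise, which anticipates our case $\nu=1/2$. Their lower bound concerns a given noise law and cuts the path into independent Brownian bridges. Ours covers all threshold waveforms and needs no Markov property. For recovering the signal itself, the benefit of known thresholds and bounded errors is classical~\cite{RG,CDL,KT}.

Our contributions are the following.
\begin{enumerate}
\item We bound the Fisher information of a quantized Gaussian vector from above, for arbitrary correlations and thresholds, with absolute constants (Lemma~\ref{lem:fisher}). This gives the error limit $N_*^{-1/2}$ for every entry (Theorem~\ref{thm:lower}).
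\item We construct an estimator that matches the height of the likelihood peak to an entropy. For the variances it attains the limit for every temporal correlation, up to the crest factor. For the covariances it does so under a bounded crest factor and a decay condition (Theorem~\ref{thm:upper}).
\item On a fixed window, we obtain the minimax rate of every entry for power-law spectra of any order and for band-limited spectra, with no logarithmic gap (Theorem~\ref{thm:rates}).
\item For power-law spectra, we prove that the threshold schemes compared in~\cite{Xiao}, with fixed design parameters, miss this rate by a power of $N$ whatever estimator is used (Theorem~\ref{thm:existing}).
\end{enumerate}

Section II sets up the problem. Section III proves the limit, and Section IV presents the estimator. Section V evaluates the rates and compares the schemes.

\subsection*{Notation}
Matrices and vectors are set in bold, $\otimes$ is the Kronecker product and $\preceq$ is the positive semidefinite order. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\E$ and $\Var$ for mean and variance, and TV and KL for total variation distance and Kullback--Leibler divergence. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on the parameters $\kappa$ and $\eta$ introduced below. In Section V and its proofs, they may also depend on the spectrum and on the dither covariance.

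\section{Preliminaries}

\subsection{Problem Formulation}
Let $\mb y_i=[y_i(1),\dots,y_i(N)]^T$, $i=1,\dots,M$, be jointly Gaussian with zero mean and
\begin{equation}
\E[\mb y_i\mb y_j^T]=\sigma_{ij}\mb K .
\end{equation}
The matrix $\mb K\in\mathbb R^{N\times N}$ is known and positive definite, with unit diagonal. This is the situation when a temporally white input passes through the same receive filter on every channel. The model of~\cite{Xiao} is $\mb K=\mb I$. The unknown matrix $\bSi=[\sigma_{ij}]$ lies in
\begin{equation}
\Theta_M=\{\bSi:\ \kappa^{-1}\mb I\preceq\bSi\preceq\kappa\mb I\},\qquad \kappa\ge2 .
\end{equation}
The receiver observes
\begin{equation}
x_i(t)=\operatorname{sign}\big(y_i(t)-v_i(t)\big).
\end{equation}
A \emph{schedule} is any array of thresholds $v_i(t)$, deterministic or random, that is independent of the signal and whose law does not depend on $\bSi$. Unless stated otherwise, the estimator knows its values. Without quantization, $\mb y_i^T\mb K^{-1}\mb y_j/N$ estimates $\sigma_{ij}$ with error of order $N^{-1/2}$ for every $\mb K$.

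\subsection{Existing Threshold Schemes}
A \emph{staircase} with $l$ steps~\cite{Xiao} divides the record into $l$ sub-intervals and holds each channel's threshold fixed on each of them. The \emph{constant threshold}~\cite{Liu} is the case $l=1$.

In the random threshold scheme of~\cite{Eamaz}, as described in~\cite{Xiao}, the threshold vectors are a known mean plus independent $\mathcal N(\mb 0,\bSi_d)$ vectors, and only their distribution is used. We call this \emph{hidden Gaussian dither}.

\subsection{Effective Number of Samples}
Let $\mb k_1,\dots,\mb k_N$ be the columns of $\mb K^{1/2}$, which are unit vectors. For integers $m\ge0$, define
\begin{equation}\label{eq:Nstar}
w(m)=\min_{\dim\cL\le m}\sum_{t=1}^N\dist(\mb k_t,\cL),\qquad
N_*=\min_{m\ge0}\{m+w(m)\},
\end{equation}
where $\cL$ ranges over subspaces of $\mathbb R^N$. We have $1\le N_*\le N$, and $N_*=N$ for $\mb K=\mb I$.

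The definition can be read as follows. A unit-power waveform is an $m$-dimensional part plus a residual with standard deviation $\dist(\mb k_t,\cL)$ at time $t$. A threshold chosen in advance falls within reach of that residual with at most about the same probability. Thus $w(m)$ counts the comparisons that can reveal something about the residual.

We also need the crest factor $a$ and a count of dominant modes:
\begin{equation}
a=\max\Big\{1,\ \E\max_t|g(t)|\Big\},\qquad
m_*(b)=\min\{m\ge1:\ w(m)\le bN_*\},
\end{equation}
where $\mb g\sim\mathcal N(\mb 0,\mb K)$ and $b\ge1$. Always $a\le\sqrt{2\log 2N}$, and $a$ stays bounded when a continuous Gaussian process is sampled on a fixed window. Taking the minimizer in \eqref{eq:Nstar} shows that $m_*(b)\le N_*$.

\section{Performance Limit for Arbitrary Thresholds}

\subsection{A Fisher Information Inequality}
The score of quantized data is the conditional mean of the unquantized score. The next lemma bounds this conditional mean for changes of location and of scale.

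\begin{lemma}\label{lem:fisher}
Let $\mb y=\mb C^{1/2}\mb z$, where $\mb C\succ0$ and $\mb z\sim\mathcal N(\mb 0,\mb I_d)$. Quantize each $y_t$ with a fixed set of thresholds that is a single point or an arithmetic progression, and let $\mb x$ list the intervals containing $y_1,\dots,y_d$. Let $e_t$ be a smooth function with $|e_t'|\le1$ whose zeros are the thresholds of $y_t$. Put
\begin{equation}
\mb D=\diag\big(e_t(y_t)\big),\qquad
\mb B=\mb C^{1/2}(\mb C+\mb D^2)^{-1}\mb C^{1/2},\qquad \tau=\E[\tr\mb B].
\end{equation}
Then, for every $\bmu\in\mathbb R^d$,
\begin{align}
\E\big[(\E[\bmu^T\mb z\mid\mb x])^2\big]&\le4\bmu^T\E[\mb B]\bmu,\label{eq:loc}\\
\E[\mb z^T\mb B\mb z]&\le6\tau,\label{eq:beta}\\
\E\big[(\E[\|\mb z\|^2-d\mid\mb x])^2\big]&\le50\tau.\label{eq:scale}
\end{align}
Moreover, if $\Delta_t$ is the distance from the $t$th column of $\mb C^{1/2}$ to a subspace $\cL$, then
\begin{equation}\label{eq:tau}
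\tau\le\dim\cL+\sum_{t=1}^d\E\left[\frac{\Delta_t^2}{\Delta_t^2+e_t(y_t)^2}\right].
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:fisher}.
\end{IEEEproof}

For a one-bit ADC we take $e_t(y)=y-v_t$. Then $\tr\mb B$ is the number of modes resolved by a linear measurement whose noise level at time $t$ is the distance from the signal to the threshold. The proof writes the score as the conditional mean of a Gaussian divergence, a device from Malliavin calculus~\cite{Gobet}. We build the required vector field from the Hessian of the logarithmic barrier of the quantization cell, known from Dikin ellipsoids~\cite{KN}.

\subsection{Error of Diagonal and Non-Diagonal Elements}
For two channels, write $\mb y_1=\theta\mb y_2+\varsigma\mb g$, where $\mb g\sim\mathcal N(\mb 0,\mb K)$ is independent of $\mb y_2$, $\theta=\sigma_{12}/\sigma_{22}$ and $\varsigma^2=\sigma_{11}-\sigma_{12}^2/\sigma_{22}$.

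\begin{lemma}\label{lem:two}
For any schedule, suppose that the bits of channel 1 and the unquantized vector $\mb y_2$ are observed. The Fisher informations for $\log\varsigma$ and $\theta$ satisfy
\begin{equation}\label{eq:FI}
F_{\log\varsigma}\le63N_*,\qquad F_\theta\le31\,\frac{\sigma_{22}}{\varsigma^2}\,N_* .
\end{equation}
Consequently, the joint law $P_{\bSi}$ of the thresholds and bits of two channels satisfies
\begin{equation}\label{eq:TV}
\mathrm{TV}(P_{\bSi},P_{\bSi'})\lesssim\sqrt{N_*}\,\|\bSi-\bSi'\|,\qquad\bSi,\bSi'\in\Theta_2 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:two}.
\end{IEEEproof}

\begin{theorem}\label{thm:lower}
For every $\mb K$, every schedule, every entry $(i,j)$ and every estimator,
\begin{equation}
\sup_{\bSi\in\Theta_M}\Pr\left\{|\hat\sigma_{ij}-\sigma_{ij}|\ge\frac1{18\sqrt{N_*}}\right\}\ge\frac13 .
\end{equation}
\end{theorem}
\begin{IEEEproof}
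Put $\epsilon=1/(18\sqrt{N_*})$ and $\bSi_0=\mb I$. For the entries $(1,1)$ and $(1,2)$, respectively, let $\bSi_1$ be the identity with its leading block replaced by
\begin{equation}\label{eq:pairs}
e^{2\epsilon}\qquad\text{or}\qquad
\begin{bmatrix}1+4\epsilon^2&2\epsilon\\2\epsilon&1\end{bmatrix}.
\end{equation}
Both matrices lie in $\Theta_M$, and the entry changes by at least $2\epsilon$. The remaining channels are independent of the altered ones and keep their law.

The first change moves $\log\varsigma$ by $\epsilon$, and the second moves $\theta$ by $2\epsilon$. Along a path with Fisher information $F$, the TV distance is at most $\frac12\int\sqrt F$. By \eqref{eq:FI}, it is at most $6\epsilon\sqrt{N_*}=1/3$. The events $|\hat\sigma_{ij}-\sigma_{ij}|<\epsilon$ for the two matrices are disjoint, so their probabilities under the respective matrices sum to at most $4/3$.
\end{IEEEproof}

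\section{Proposed Covariance Recovery Scheme}

\subsection{Thresholds and Likelihood}
Fix a failure probability $\eta\in(0,1)$. We draw all thresholds independently and uniformly from $[-A,A]$, with $A=6\sqrt\kappa\,a/\eta$, and form
\begin{equation}
r_i(t)=v_i(t)+A\,x_i(t).
\end{equation}
If $|y_i(t)|<A$, then $r_i(t)$ is the midpoint of the cell of the lattice $v_i(t)+2A\mathbb Z$ that contains $y_i(t)$. As in subtractive dithering~\cite{GS}, this midpoint differs from $y_i(t)$ by a uniform variable independent of the signal. Hence, unless the signal leaves $(-A,A)$, the data coincide with those of the \emph{additive model}
\begin{equation}\label{eq:additive}
\mb r=\mb y+\mb u,\qquad\mb y\sim\mathcal N(\mb 0,\mb C),\qquad\mb C=\bXi\otimes\mb K ,
\end{equation}
where $\mb u$ is independent of $\mb y$ and uniform on $[-A,A]^d$. This step requires the exact threshold values.

We use \eqref{eq:additive} for $\bXi$ of size $1\times1$ or $2\times2$, with eigenvalues in $[\kappa^{-1},2\kappa]$, so that $d=N$ or $2N$. Define the negative log-likelihood and the entropy by
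\begin{equation}\label{eq:V}
V_{\bXi}(\mb r)=-\log\frac{\Pr\{\|\mb y-\mb r\|_\infty\le A\}}{(2A)^d},\qquad h(\bXi)=\E[V_{\bXi}(\mb r)],
\end{equation}
where the probability is over $\mb y$ at a fixed argument $\mb r$. Let $\bGa$ be the conditional covariance of $\mb z=\mb C^{-1/2}\mb y$ given $\mb r$, and let
\begin{equation}
J=\E[\tr(\mb I-\bGa)]=\E\big\|\E[\mb z\mid\mb r]\big\|^2 .
\end{equation}

\begin{lemma}\label{lem:height}
In the model \eqref{eq:additive},
\begin{equation}\label{eq:three}
J\le8N_*,\qquad\Var[V_{\bXi}(\mb r)]\le9J,\qquad\sum_{t=1}^d\E\sqrt{\Var[y_t\mid\mb r]}\le4AJ .
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:height}.
\end{IEEEproof}

For a general log-concave density, the variance of the log-likelihood is at most of the order of the dimension~\cite{BM}. Lemma~\ref{lem:height} replaces the dimension by $N_*$.

\subsection{Diagonal Entries}
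As in~\cite{Xiao}, we work with one pair of channels at a time, and write $\bSi\in\Theta_2$ for its covariance matrix. If $M=1$, we adjoin a simulated independent channel. By \eqref{eq:TV}, there is a grid $\mathcal G\subset\Theta_2$ with $|\mathcal G|\lesssim N_*^{3/2}$ such that each $\bSi\in\Theta_2$ has a neighbor $\bSi^\circ\in\mathcal G$ satisfying
\begin{equation}\label{eq:grid}
\|\bSi-\bSi^\circ\|\le N_*^{-1/2},\qquad\mathrm{TV}(P_{\bSi},P_{\bSi^\circ})\le\eta/3 .
\end{equation}
For $i=1,2$, we compute the height of the likelihood peak and match it to the entropy:
\begin{equation}
T_i=\min_{\bSi'\in\mathcal G}V_{\sigma'_{ii}}(\mb r_i),\qquad
\hat\sigma_{ii}\in\arg\min_{s\in[\kappa^{-1},\kappa]}|h(s)-T_i| .
\end{equation}

\subsection{Non-Diagonal Entries}
The joint entropy of two channels is even in $\sigma_{12}$, so it cannot reveal the sign. The receiver therefore generates an independent $\mb g\sim\mathcal N(\mb 0,\mb K)$ and forms the stacked vectors $\mb r_\pm=(\mb r_1+\mb g,\ \mb r_2\pm\mb g)$. In the additive model they follow \eqref{eq:additive} with
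\begin{equation}
\bXi=\bSi+\mb I\pm\mb H,\qquad\mb H=\begin{bmatrix}0&1\\1&0\end{bmatrix}.
\end{equation}
Put $T_\pm=\min_{\bSi'\in\mathcal G}V_{\bSi'+\mb I\pm\mb H}(\mb r_\pm)$, $h_\pm(\bSi)=h(\bSi+\mb I\pm\mb H)$ and $h_i(\bSi)=h(\sigma_{ii})$. We take $\hat\sigma_{12}$ to be the non-diagonal entry of
\begin{equation}
\tilde\bSi\in\arg\min_{\bSi'\in\Theta_2}\ \max_{q\in\{1,2,+,-\}}|h_q(\bSi')-T_q| .
\end{equation}
The next lemma shows that these four entropies determine $\bSi$ stably.

\begin{lemma}\label{lem:slope}
Let $\Phi=h_--h_+$ and $b_0=768\kappa^{5/2}A$. For $s\in[\kappa^{-1},\kappa]$ and on $\Theta_2$,
\begin{equation}\label{eq:slope1}
h'(s)\ge\frac{N_*}{14\kappa^{3/2}A},\qquad
\left|\frac{\partial\Phi}{\partial\sigma_{ii}}\right|\le8\kappa N_* .
\end{equation}
If $m_*(b_0)\ge2$, then also
\begin{equation}\label{eq:slope2}
\frac{\partial\Phi}{\partial\sigma_{12}}\ge\frac{m_*(b_0)}{16\kappa^2}.
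\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:slope}.
\end{IEEEproof}

\subsection{Performance Analysis of the Estimator}

\begin{theorem}\label{thm:upper}
There is $L\ge1$, depending only on $\kappa$ and $\eta$, with the following property. For every $\mb K$, every $\bSi\in\Theta_M$ and each entry, the proposed scheme satisfies, with probability at least $1-\eta$,
\begin{equation}\label{eq:upper}
|\hat\sigma_{ii}-\sigma_{ii}|\le\frac{La}{\sqrt{N_*}},\qquad
|\hat\sigma_{ij}-\sigma_{ij}|\le\frac{La\sqrt{N_*}}{m_*(La)}\quad(i\ne j).
\end{equation}
\end{theorem}
\begin{IEEEproof}
First let $\bSi\in\mathcal G$ and work in the additive model. By Markov's inequality for the likelihood ratio, a given grid point lowers the negative log-likelihood by more than $s$ with probability at most $e^{-s}$. Also, $\log|\mathcal G|\lesssim\sqrt{N_*}$. A union bound, Lemma~\ref{lem:height} and Chebyshev's inequality therefore give, with probability at least $1-\eta/3$,
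\[
\max_q|T_q-h_q(\bSi)|\lesssim\sqrt{N_*}.
\]
On this event, $|h(\hat\sigma_{ii})-h(\sigma_{ii})|$ and $|h_q(\tilde\bSi)-h_q(\bSi)|$ are $\lesssim\sqrt{N_*}$. By \eqref{eq:slope1}, both $\hat\sigma_{ii}$ and $\tilde\sigma_{ii}$ have error $\lesssim A/\sqrt{N_*}$.

If $m_*(b_0)\ge2$, integrating the gradient of $\Phi$ along the segment from $\bSi$ to $\tilde\bSi$ yields
\[
m_*(b_0)\,|\hat\sigma_{12}-\sigma_{12}|
\lesssim|\Phi(\tilde\bSi)-\Phi(\bSi)|+N_*\sum_{i=1}^2|\tilde\sigma_{ii}-\sigma_{ii}|
\lesssim A\sqrt{N_*}.
\]
If $m_*(b_0)=1$, the same final bound holds because the error is at most $2\kappa$. We choose $L$ with $La\ge b_0$, so that $m_*(La)\le m_*(b_0)$.

The actual data differ from the additive model only if $\max_{i\le2,t}|y_i(t)|\ge A$. This has probability at most $2\sqrt\kappa a/A=\eta/3$. Finally, \eqref{eq:grid} extends the result from the grid to $\Theta_2$. It costs probability $\eta/3$ and adds $N_*^{-1/2}$ to the error, which is absorbed because $m_*(La)\le N_*$.
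\end{IEEEproof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} determine the error of the variances for every $\mb K$, up to the factor $a$. For the covariances, suppose that $w$ decays regularly: for some integer $n$,
\begin{equation}\label{eq:regular}
w(nm)\le\tfrac12w(m)\qquad\text{for all }m\ge1 .
\end{equation}
With $m=m_*(La)$ and $k=\lceil\log_2(2La)\rceil$, we get $N_*\le n^km+w(n^km)\le n^km+N_*/2$. Hence every entry is estimated with error of order $N_*^{-1/2}$, with a constant depending only on $\kappa,\eta,a$ and $n$.

\section{Convergence Rates for Oversampled Signals}

\subsection{Optimal Rates}
We now sample a stationary signal $N$ times on a fixed window, taken to be $[0,1]$. Then
\begin{equation}
K_{st}=\int e^{\imath\omega(s-t)/N}f(\omega)\,d\omega
\end{equation}
for a known even spectral density $f$ of unit mass. We call $\epsilon_N$ the \emph{minimax rate} of an entry if the following two statements hold for all large $N$.
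\begin{itemize}
\item Every schedule and estimator has error $\gtrsim\epsilon_N$ with probability at least $1/3$ at some $\bSi\in\Theta_M$.
\item For each $\eta$, some schedule and estimator has error $\lesssim\epsilon_N$ with probability at least $1-\eta$ at every $\bSi\in\Theta_M$.
\end{itemize}

\begin{theorem}\label{thm:rates}
In the following two cases, the proposed scheme attains the minimax rate of every entry of $\bSi$.
\begin{enumerate}
\item If $f(\omega)\asymp(1+|\omega|)^{-2\nu-1}$ with $\nu>0$, then $N_*\asymp N^{1/(1+\nu)}$ and the rate is $N^{-1/(2+2\nu)}$.
\item If $f$ has bounded support and is bounded away from zero on some interval, then $N_*\asymp\log N/\log\log N$ and the rate is $(\log\log N/\log N)^{1/2}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:rates}.
\end{IEEEproof}

\subsection{Comparison with Existing Schemes}

\begin{theorem}\label{thm:existing}
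Let $f(\omega)\asymp(1+|\omega|)^{-2\nu-1}$, put $\bar\nu=\min\{\nu,1\}$, and let $N$ be large. For each entry and every estimator, there is $\bSi\in\Theta_M$ at which, with probability at least $1/3$, the error is
\begin{enumerate}
\item $\gtrsim N^{-1/(2+4\nu)}$ under hidden Gaussian dither with a fixed $\bSi_d\succ0$;
\item $\gtrsim(l+N^{1-\bar\nu})^{-1/2}/\log N$ under any staircase with $l$ steps.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:existing}.
\end{IEEEproof}

The first exponent is the familiar one for regular noise~\cite{GJ,GH}. Since $1/(1+\nu)$ exceeds both $1/(1+2\nu)$ and $1-\bar\nu$, hidden dither and fixed staircases lose a power of $N$ for every $\nu>0$. To reach the optimal rate, a staircase needs $l\gtrsim N^{1/(1+\nu)}/\log^2N$ steps. Table~\ref{tab:rates} lists the outcome for first- and second-order low-pass filters.

\begin{table}[!ht]
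\centering
\caption{Order of the error on a fixed window}\label{tab:rates}
\begin{tabular}{lcc}
\toprule
Scheme & First order ($\nu=1/2$) & Second order ($\nu=3/2$)\\
\midrule
Constant threshold or fixed staircase (lower bound) & $N^{-1/4}/\log N$ & $1/\log N$\\
Hidden Gaussian dither (lower bound) & $N^{-1/4}$ & $N^{-1/8}$\\
Known uniform thresholds (optimal among schedules) & $N^{-1/3}$ & $N^{-1/5}$\\
No quantization & $N^{-1/2}$ & $N^{-1/2}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
For a Gaussian signal with known temporal correlation and thresholds chosen without feedback, a one-bit record is worth at most a constant times $N_*$ independent snapshots. Known uniform thresholds attain this for the variances up to the crest factor, and for all entries under power-law or band-limited spectra on a fixed window. For power-law spectra, the exact threshold values improve the convergence exponent over hidden Gaussian dither.

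We have not determined the non-diagonal rate for every $\mb K$: the second bound in \eqref{eq:upper} is loose when $m_*(La)\ll N_*$, as for $\mb K=\mb I$. The estimator requires Gaussian box probabilities, and we make no claim about its computational cost. Feedback thresholds and unknown temporal correlation are left for future work.

\appendices

\section{Proof of Lemma~\ref{lem:fisher}}\label{app:fisher}
Let $\mb F=\mb C^{1/2}$, with columns $\mb f_t$, and let $\mb Q=(\mb C+\mb D^2)^{-1}$. Then $\mb B=\mb F\mb Q\mb F$ is smooth in $\mb z$ and $0\preceq\mb B\preceq\mb I$. For a vector field $\mb u(\mb z)$ with Jacobian $\nabla\mb u$, put $\delta(\mb u)=\mb z^T\mb u-\tr\nabla\mb u$. Gaussian integration by parts gives the standard identities~\cite{Nualart}
\begin{equation}\label{eq:skor}
\E[\delta(\mb u)]=0,\qquad\E[\delta(\mb u)^2]=\E\|\mb u\|^2+\E\tr[(\nabla\mb u)^2].
\end{equation}
They apply below, since all fields and their Jacobians grow at most polynomially.

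We take $\bxi=\bmu$ or $\bxi=\mb z$, so that $\delta(\bxi)$ equals $\bmu^T\mb z$ or $\|\mb z\|^2-d$. The identity
\[
\mb F(\mb I-\mb B)=\mb D^2\mb Q\mb F
\]
shows that $\mb f_t^T(\mb I-\mb B)\bxi=0$ whenever $y_t=\mb f_t^T\mb z$ equals a threshold. Thus $(\mb I-\mb B)\bxi$ is tangent to every face of every quantization cell. If $\phi$ is the density of $\mb z$, then $\delta(\mb u)\phi=-\operatorname{div}(\mb u\phi)$. The divergence theorem on each cell therefore gives
\begin{equation}\label{eq:replace}
\E[\delta(\bxi)\mid\mb x]=\E[\delta(\mb B\bxi)\mid\mb x].
\end{equation}
By Jensen's inequality, it suffices to bound $\E[\delta(\mb u)^2]$ for $\mb u=\mb B\bxi$.

Put $c_t=2e_te_t'\,(\mb Q\mb F\bxi)_t$. Differentiating the inverse $\mb Q$ gives
\[
\nabla\mb u=\mb F\mb Q\diag(b_t)\mb F,
\]
where $b_t=-c_t$ for $\bxi=\bmu$ and $b_t=1-c_t$ for $\bxi=\mb z$. Moreover,
\begin{equation}\label{eq:c}
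\|\mb c\|^2\le4\bxi^T\mb F\mb Q\mb D^2\mb Q\mb F\bxi=4\bxi^T(\mb B-\mb B^2)\bxi .
\end{equation}
Let $\bLa=\mb I-\mb D\mb Q\mb D$, which satisfies $0\preceq\bLa\preceq\mb I$. From $\mb C\mb Q=\mb I-\mb D^2\mb Q$ we obtain
\[
(\mb C\mb Q)_{tt}=\Lambda_{tt},\qquad(\mb C\mb Q)_{st}(\mb C\mb Q)_{ts}=\Lambda_{st}^2,\qquad\tr\bLa=\tr\mb B .
\]
Hence $\tr\nabla\mb u=\sum_tb_t\Lambda_{tt}$. Using $2b_sb_t\le b_s^2+b_t^2$, we also have
\begin{equation}\label{eq:jac}
\tr[(\nabla\mb u)^2]=\sum_{s,t}b_sb_t\Lambda_{st}^2\le\sum_tb_t^2(\bLa^2)_{tt}\le\sum_tb_t^2\Lambda_{tt}.
\end{equation}

For $\bxi=\bmu$, equations \eqref{eq:skor}, \eqref{eq:c} and \eqref{eq:jac} give $\E[\delta(\mb u)^2]\le\bmu^T\E[\mb B^2+4(\mb B-\mb B^2)]\bmu$. This proves \eqref{eq:loc}.

For $\bxi=\mb z$, let $\beta=\E[\mb z^T\mb B\mb z]$. The first identity in \eqref{eq:skor}, the Cauchy--Schwarz inequality and \eqref{eq:c} yield
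\[
\beta=\E\sum_t(1-c_t)\Lambda_{tt}\le\tau+2\sqrt{\beta\tau}.
\]
Therefore $\beta\le(1+\sqrt2)^2\tau\le6\tau$, which is \eqref{eq:beta}. Then \eqref{eq:scale} follows from
\[
\E[\delta(\mb u)^2]\le\E\big[\mb z^T\mb B^2\mb z+2\tr\bLa+2\|\mb c\|^2\big]\le2\tau+8\beta\le50\tau .
\]

Finally, almost surely $\mb B=\mb W(\mb I+\mb W)^{-1}$ with $\mb W=\sum_t\mb f_t\mb f_t^T/e_t^2$. Let $\mb P$ project onto $\cL^\perp$, and put $\mb W_t=\mb P\mb f_t\mb f_t^T\mb P/e_t^2$. Eigenvalue interlacing for $\mb W$ and $\mb P\mb W\mb P=\sum_t\mb W_t$ gives
\[
\tr\mb B\le\dim\cL+\sum_t\tr[\mb W_t(\mb I+\mb P\mb W\mb P)^{-1}]
\le\dim\cL+\sum_t\tr[\mb W_t(\mb I+\mb W_t)^{-1}].
\]
The last summand equals $\Delta_t^2/(\Delta_t^2+e_t^2)$, which proves \eqref{eq:tau}.

\section{Proof of Lemma~\ref{lem:two}}\label{app:two}
We condition on the schedule. Consider Lemma~\ref{lem:fisher} with $\mb C=\sigma^2\mb K$ and one threshold per sample. Then $\Delta_t=\sigma\dist(\mb k_t,\cL)$, and $e_t=y_t-v_t$ has a density bounded by $(\sigma\sqrt{2\pi})^{-1}$. Since $\int\Delta^2/(\Delta^2+e^2)\,de=\pi\Delta$, inequality \eqref{eq:tau} gives, for all thresholds and all $\sigma$,
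\begin{equation}\label{eq:tauN}
\tau\le\sqrt{\pi/2}\,N_* .
\end{equation}

The law of $\mb y_2$ does not depend on $\theta$ or $\varsigma$. Given $\mb y_2$, the bits of channel 1 quantize $\varsigma\mb g$ at the thresholds $\mb v_1-\theta\mb y_2$. With $\mb z=\mb K^{-1/2}\mb g$, the unquantized score for $\log\varsigma$ is $\|\mb z\|^2-N$. Hence \eqref{eq:scale} and \eqref{eq:tauN} give the first bound in \eqref{eq:FI}.

Put $\mb z_i=(\sigma_{ii}\mb K)^{-1/2}\mb y_i$. The unquantized score for $\theta$ is $(\sqrt{\sigma_{22}}/\varsigma)\mb z_2^T\mb z$. Let
\[
\mb B_s=\big(\mb I+s^{-1}\mb K^{-1/2}\diag(\mb y_1-\mb v_1)^2\mb K^{-1/2}\big)^{-1},
\]
which increases with $s$. Applying \eqref{eq:loc} conditionally on $\mb y_2$, we find
\[
F_\theta\le\frac{4\sigma_{22}}{\varsigma^2}\E[\mb z_2^T\mb B_{\varsigma^2}\mb z_2]
\le\frac{4\sigma_{22}}{\varsigma^2}\E[\mb z_2^T\mb B_{\sigma_{11}}\mb z_2].
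\]
Here $\mb B_{\sigma_{11}}$ is the matrix of Lemma~\ref{lem:fisher} for channel 1 alone, and it depends only on $\mb z_1$. Write $\mb z_2=\rho\mb z_1+\sqrt{1-\rho^2}\,\mb z'$, where $\rho$ is the correlation coefficient and $\mb z'$ is standard Gaussian and independent of $\mb z_1$. By \eqref{eq:beta}, the last expectation is at most $6\rho^2\tau+(1-\rho^2)\tau\le6\tau$. With \eqref{eq:tauN}, this gives the second bound.

For \eqref{eq:TV}, we may assume $\|\bSi-\bSi'\|\le1/(4\kappa)$, since otherwise the claim is trivial. First move $(\sigma_{11},\sigma_{12})$ with $\sigma_{22}$ fixed. Then move $\sigma_{22}$, with the roles of the channels exchanged. The eigenvalues stay in $[1/(2\kappa),2\kappa]$, where $\theta$ and $\log\varsigma$ are Lipschitz functions of the entries. The bound $\mathrm{TV}\le\frac12\int\sqrt F$ and data processing complete the proof.

\section{Proof of Lemma~\ref{lem:height}}\label{app:height}
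We use the following standard facts.
\begin{itemize}
\item Marginals and convolutions of log-concave densities are log-concave, and restricting a Gaussian law to a convex set does not increase its covariance matrix~\cite{BL}.
\item A log-concave density on the line has a nondecreasing hazard rate, and a nonnegative variable $Z$ with such a density satisfies $\E[Z^2]\le2(\E Z)^2$~\cite{BP}.
\end{itemize}
Note that $C_{tt}\le2\kappa\le A^2/4$. Write $V=V_{\bXi}$. Differentiating the Gaussian density in the convolution \eqref{eq:additive} gives
\begin{equation}\label{eq:tweedie}
\mb C\nabla V=\E[\mb y\mid\mb r],\qquad\mb C^{1/2}(\nabla^2V)\mb C^{1/2}=\mb I-\bGa,\qquad0\preceq\bGa\preceq\mb I .
\end{equation}

\emph{First inequality.} Observing $\mb r$ is equivalent to observing independent uniform offsets $v_t$ and the cells of $v_t+2A\mathbb Z$ that contain $y_t$. Apply Lemma~\ref{lem:fisher} given the offsets, with
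\[
e_t(y)=\frac{2A}\pi\sin\frac{\pi(y-v_t)}{2A}.
\]
Averaged over $v_t$, the summand in \eqref{eq:tau} equals $\Delta_t/\sqrt{\Delta_t^2+(2A/\pi)^2}\le\pi\Delta_t/(2A)$.

Let $\cL$ attain $N_*$, and use the subspace $\cL$ for one channel or $\mathbb R^2\otimes\cL$ for two. The distance for channel $i$ at time $t$ is $\sqrt{\Xi_{ii}}\dist(\mb k_t,\cL)\le(A/2)\dist(\mb k_t,\cL)$. Thus the average of $\tau$ is at most $2N_*$. Summing \eqref{eq:loc} over an orthonormal basis gives $J\le8N_*$.

\emph{Second inequality.} Given $\mb r$, the coordinate $y_t$ has a log-concave density $p$ on $[\alpha,\beta]=[r_t-A,r_t+A]$. Let $\bar y$ be its mean. Differentiating the endpoints of integration gives
\begin{equation}
\partial_tV=p(\alpha)-p(\beta),\qquad
\ell_t:=\partial_t\E[y_t\mid\mb r]=p(\alpha)(\bar y-\alpha)+p(\beta)(\beta-\bar y).
\end{equation}
By \eqref{eq:tweedie}, $\sum_t\ell_t=\tr(\mb I-\bGa)$, so $\sum_t\E[\ell_t]=J$.

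The monotone hazard rate gives $p(\alpha)\Pr\{y_t>s\mid\mb r\}\le p(s)$ on $[\alpha,\beta]$. Multiplying by $2(s-\alpha)$ and integrating yields $p(\alpha)\E[(y_t-\alpha)^2\mid\mb r]\le2(\bar y-\alpha)$. The analogous bound holds at $\beta$. Since $A-|u_t|=\min\{y_t-\alpha,\beta-y_t\}$ and $(\partial_tV)^2\le p(\alpha)^2+p(\beta)^2$, it follows that
\begin{equation}\label{eq:edge}
\E\big[(A-|u_t|)^2(\partial_tV)^2\mid\mb r\big]\le2\ell_t .
\end{equation}

For a smooth $\psi$ with $\psi(0)=0$, we have $\int_0^A\psi^2\,du=2\int_0^A(A-u)\psi\psi'\,du$. The Cauchy--Schwarz inequality, applied on both halves of $[-A,A]$, gives Hardy's inequality
\[
\Var[\psi(u_t)]\le4\E[(A-|u_t|)^2\psi'(u_t)^2].
\]
It holds for every smooth $\psi$, because adding a constant changes neither side. We combine it with the Gaussian Poincar\'e inequality through the Efron--Stein inequality. By \eqref{eq:tweedie} and \eqref{eq:edge},
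\[
\Var[V(\mb C^{1/2}\mb z+\mb u)]\le\E\|\mb C^{1/2}\nabla V\|^2+4\sum_t\E[(A-|u_t|)^2(\partial_tV)^2]\le J+8J .
\]

\emph{Third inequality.} Condition on $\mb r_{-t}$, the data without $r_t$. Then $y_t$ has a log-concave density $p_0$ with variance $s^2\le A^2/4$. Put $R=\int_\alpha^\beta p_0\le1$. The conditional density of $r_t$ is $R/(2A)$, and $p=p_0/R$ on $[\alpha,\beta]$. Hence
\[
\E[p(\alpha)(\bar y-\alpha)\mid\mb r_{-t}]\ge\frac1{2A}\int p_0(\alpha)\int_\alpha^{\alpha+2A}(y-\alpha)p_0(y)\,dy\,d\alpha .
\]
Let $Z$ be the absolute difference of two independent draws from $p_0$. Adding the corresponding bound at $\beta$ gives $\E[\ell_t\mid\mb r_{-t}]\ge\E[Z1_{\{Z\le2A\}}]/(2A)$.

The variable $Z$ has a log-concave density and $\E[Z^2]=2s^2$, so $\E Z\ge s$. Also, $\E[Z1_{\{Z>2A\}}]\le s^2/A\le s/2$. Therefore
\[
4A\,\E[\ell_t\mid\mb r_{-t}]\ge s\ge\E\big[\sqrt{\Var[y_t\mid\mb r]}\,\big|\,\mb r_{-t}\big],
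\]
where the last step uses the law of total variance and Jensen's inequality. Averaging and summing over $t$ finishes the proof.

\section{Proof of Lemma~\ref{lem:slope}}\label{app:slope}
For a symmetric direction $\mb S$, put $\mb G=(\bXi^{-1/2}\mb S\bXi^{-1/2})\otimes\mb I$. The directional derivatives of the entropy are
\begin{equation}\label{eq:debruijn}
\partial_{\mb S}h=\tfrac12\E\tr[\mb G(\mb I-\bGa)],\qquad
\partial_{\mb S}^2h=-\tfrac12\E\tr\big[(\mb G(\mb I-\bGa))^2\big].
\end{equation}
Indeed, along the heat flow the first two derivatives of the entropy are $\frac12\E\tr\nabla^2V$ and $-\frac12\E\|\nabla^2V\|_F^2$~\cite{Villani}. A linear change of variables and \eqref{eq:tweedie} give \eqref{eq:debruijn} for $\mb S\succ0$. The identities extend to all symmetric $\mb S$ because both sides are polynomials in $\mb S$.

\emph{Proof of \eqref{eq:slope1}.} For one channel with $\bXi=s$, let $\cL$ be spanned by the eigenvectors of $\bGa$ with eigenvalue at most $1/2$. Then
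\[
\dim\cL\le2\tr(\mb I-\bGa),\qquad\dist(\mb k_t,\cL)^2\le2\mb k_t^T\bGa\mb k_t\le2\kappa\Var[y_t\mid\mb r].
\]
Insert this subspace in \eqref{eq:Nstar} and average. Lemma~\ref{lem:height} gives $N_*\le2J+4\sqrt{2\kappa}AJ\le7\sqrt\kappa AJ$. Since $h'(s)=J/(2s)$ by \eqref{eq:debruijn}, the first bound follows. For two channels and $\|\mb S\|\le1$, we have $|\partial_{\mb S}h|\le\kappa J/2\le4\kappa N_*$, which gives the second.

\emph{Proof of \eqref{eq:slope2}.} We have
\[
\frac{\partial\Phi}{\partial\sigma_{12}}=-\int_{-1}^1\partial_{\mb H}^2h(\bSi+\mb I+s\mb H)\,ds ,
\]
and all matrices on this path have eigenvalues in $[\kappa^{-1},2\kappa]$. It thus suffices to prove $-\partial_{\mb H}^2h(\bXi)\ge m_*(b_0)/(32\kappa^2)$ for such $\bXi$.

Let $\bGa_0$ be the sum of the two diagonal $N\times N$ blocks of $\bGa$. Let $\cL$ be spanned by its eigenvectors with eigenvalue at most $\gamma=1/(128\kappa^4)$. The number $\mb k_t^T\bGa_0\mb k_t$ is the trace of the conditional covariance of $\bXi^{-1/2}[y_1(t),y_2(t)]^T$. Hence
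\[
\dist(\mb k_t,\cL)\le\sqrt{\mb k_t^T\bGa_0\mb k_t/\gamma}\le12\kappa^{5/2}\sum_{i=1}^2\sqrt{\Var[y_i(t)\mid\mb r]} .
\]
Lemma~\ref{lem:height} now gives $\E[w(\dim\cL)]\le b_0N_*/2$. With probability at least $1/2$, therefore, $w(\dim\cL)\le b_0N_*$. Since $m_*(b_0)\ge2$ and $w$ is nonincreasing, this forces $\dim\cL\ge m_*(b_0)$.

Let $\mb P$ project onto $\mathbb R^2\otimes\cL$, and take $\mb S=\mb H$. From $\bGa^2\preceq\bGa\preceq2\mb I_2\otimes\bGa_0$ we get $\|\bGa\mb P\|\le\sqrt{2\gamma}=1/(8\kappa^2)$. As $\|\mb G\|\le\kappa$,
\[
\|\mb P(\mb I-\bGa)\mb G(\mb I-\bGa)\mb P-\mb P\mb G\mb P\|\le\frac1{4\kappa}.
\]
Both singular values of $\bXi^{-1/2}\mb H\bXi^{-1/2}$ are at least $1/(2\kappa)$. Thus $\mb P\mb G\mb P$ has $2\dim\cL$ singular values of at least that size, and
\[
\tr\big[(\mb G(\mb I-\bGa))^2\big]=\|(\mb I-\bGa)^{1/2}\mb G(\mb I-\bGa)^{1/2}\|_F^2
\ge\|\mb P(\mb I-\bGa)\mb G(\mb I-\bGa)\mb P\|_F^2\ge\frac{\dim\cL}{8\kappa^2}.
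\]
Taking expectations in \eqref{eq:debruijn} gives the required bound.

\section{Proof of Theorem~\ref{thm:rates}}\label{app:rates}
In both cases the increments of the process have variance $\lesssim|u-u'|^c$ for some $c>0$. Dudley's entropy bound gives $a\lesssim1$. By Theorems~\ref{thm:lower} and~\ref{thm:upper}, and because $m_*(La)\le N_*$, it suffices to bound $N_*$ from above and $m_*(La)$ from below by the stated orders.

\emph{Upper bounds on $w$.} The vectors $\mb k_t$ are isometric to the functions $e^{\imath\omega t/N}$ in the real Hilbert space of conjugate-symmetric functions in $L^2(f)$. We may use any subspace of this space, since projecting it onto their span increases neither its dimension nor the distances.

In case 1, fix an integer $q>\nu$. For $m\ge q$, split $[0,1]$ into $\lfloor m/q\rfloor$ intervals of length $\zeta\asymp1/m$. On an interval starting at $u_0$, approximate $e^{\imath\omega u}$ by
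\[
1_{\{|\omega|\le1/\zeta\}}\,e^{\imath\omega u_0}\sum_{j<q}\frac{(\imath\omega(u-u_0))^j}{j!}.
\]
These approximants lie in a space of dimension at most $m$. Their squared error is at most $\int\min\{1,|\omega\zeta|^{2q}\}f(\omega)\,d\omega\lesssim\zeta^{2\nu}$. The case $m<q$ is trivial, so for every $m\ge1$ some subspace of dimension at most $m$ satisfies
\begin{equation}\label{eq:uniform}
\max_t\dist(\mb k_t,\cL)\lesssim m^{-\nu}.
\end{equation}
Thus $w(m)\lesssim Nm^{-\nu}$ and $N_*\lesssim N^{1/(1+\nu)}$.

In case 2, let $f$ vanish outside $[-\Omega,\Omega]$. A single Taylor polynomial gives $w(m)\le N\Omega^m/m!$. This is at most $1$ for $m=\lceil2\log N/\log\log N\rceil$ and large $N$, so $N_*\lesssim\log N/\log\log N$.

\emph{Lower bounds on $w$.} For $1\le m\le N/4$, split the times into residue classes modulo $\lfloor N/(4m)\rfloor$. Each class has between $4m$ and $8m$ points, with spacing $\zeta\in[1/(8m),1/(4m)]$. Let $\lambda$ be a lower bound on the smallest eigenvalue of the correlation matrix of every class.

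If $\dim\cL\le m$, the Eckart--Young theorem shows that the squared distances of any $2m$ vectors from one class sum to at least $m\lambda$. Hence fewer than $2m$ vectors of the class have squared distance below $\lambda/2$. It follows that
\begin{equation}\label{eq:wlower}
w(m)\ge\tfrac N2\sqrt{\lambda/2}.
\end{equation}
The quadratic form of a class at a unit coefficient vector is $\int|P(e^{\imath\omega\zeta})|^2f(\omega)\,d\omega$, where $P$ is the polynomial with those coefficients.

In case 1, restrict the integral to $|\omega|\le\pi/\zeta$ and use Parseval's identity. This gives $\lambda\gtrsim\zeta^{2\nu}$, so $w(m)\gtrsim Nm^{-\nu}$. For a small constant $c$ and $m\le cN^{1/(1+\nu)}$, this exceeds $LaN_*$. Therefore $m_*(La)\gtrsim N^{1/(1+\nu)}$.

In case 2, $f$ is bounded below while $\omega\zeta$ runs over an arc of length $\asymp1/m$. Divide the arc into $8m$ equal parts and interpolate $P$ at one node per part, at a common offset. The nodes are $\gtrsim m^{-2}$ apart, so each Lagrange polynomial is bounded on the unit circle by $(c_1m^2)^{8m}$ for a constant $c_1$. Since $\max|P|\ge1$ on the circle, the values of $|P|^2$ at the nodes sum to at least $(c_1m^2)^{-16m}/(8m)$.

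Averaging over the offset gives $\lambda\ge(c_2m)^{-c_2m}$ for a constant $c_2$. By \eqref{eq:wlower}, $w(m)\ge\sqrt N>LaN_*$ for $m\le c\log N/\log\log N$, with $c$ small and $N$ large. Therefore $m_*(La)\gtrsim\log N/\log\log N$.

\section{Proof of Theorem~\ref{thm:existing}}\label{app:existing}
We use the matrices $\bSi_0$ and $\bSi_1$ of \eqref{eq:pairs}, with $\epsilon$ a small constant times the claimed bound. As in Theorem~\ref{thm:lower}, it suffices to show that the TV distance between the two laws of the data is at most $1/3$.

\emph{Hidden dither.} The bits are a function of the signal minus the dither. In the eigenbasis of $\mb K$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$, this difference consists of independent Gaussian vectors with covariances $\lambda_j\bSi+\bSi_d$. For every $m\ge1$, the KL divergence is therefore
\[
\lesssim\epsilon^2\sum_j\min\{1,\lambda_j\}^2\le\epsilon^2\Big(m+\sum_{j>m}\lambda_j\Big)\lesssim\epsilon^2(m+Nm^{-2\nu}).
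\]
The last step uses \eqref{eq:uniform} and the Eckart--Young theorem. Take $m\asymp N^{1/(1+2\nu)}$ and apply Pinsker's inequality.

\emph{Staircase.} Only the one or two altered channels matter. We reproduce their bits from a few adaptively chosen unquantized samples. The spectral assumption gives $\Var[y_i(s)-y_i(t)]\lesssim(|s-t|/N)^{2\bar\nu}\log N$. For a large constant $c$, a union bound shows that under either hypothesis, with probability at least $1-1/N$,
\begin{equation}\label{eq:modulus}
|y_i(s)-y_i(t)|\le\psi(|s-t|)\quad\text{for all }i,s,t,\qquad\psi(n)=c\,(n/N)^{\bar\nu}\log N .
\end{equation}

Process the dyadic blocks of $\{1,\dots,N\}$, starting with the whole record. For a block at level $k$, of length at most $2^k$, read the unquantized vector at its first point unless it has already been read. Assign the bits of that point to the whole block in either of two cases:
\begin{itemize}
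\item the block is a single point;
\item the thresholds are constant on the block, and each differs from the value read by more than $\psi(2^k)$.
\end{itemize}
Otherwise, split the block. On the event \eqref{eq:modulus}, all bits are reproduced correctly.

At each level, at most $l$ blocks contain a threshold change. Each other block at level $k$ is split with probability $\lesssim\psi(2^k)$, because $y_i(t)$ has a bounded density. The expected number of readings is thus
\[
\lesssim\sum_{k=0}^{\lceil\log_2N\rceil}\big(l+(N/2^k)^{1-\bar\nu}\log N\big)\lesssim(l+N^{1-\bar\nu})\log^2N .
\]
Given the earlier readings, a new reading is Gaussian. Its mean does not depend on $\bSi$, and its covariance is $\bSi$ times a positive scalar determined by $\mb K$ and the reading times. Each reading therefore contributes $\lesssim\epsilon^2$ to the KL divergence. By the chain rule and Pinsker's inequality, the TV distance between the laws of the bits is $\lesssim\epsilon(l+N^{1-\bar\nu})^{1/2}\log N+1/N$. This is at most $1/3$ for our choice of $\epsilon$ and large $N$.

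\end{document}
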